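# When Can a Collection of Frequent Sets Be Approximated by Few Sets?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A collection of frequent sets can be summarized by naming $k$ sets and taking all their subsets. We ask when a small $k$ suffices to miss few frequent sets and to cover few infrequent ones. We bound $k$ in terms of the *excess* $\xi$ of the collection: the logarithm of its size minus twice the average size of its members.

We first show that, up to an $\epsilon$ fraction, every downwards closed collection is covered by $2^{O((\xi+1)/\epsilon)}$ power sets, each at most $2^{O((\xi+1)/\epsilon)}$ times as large as the collection. For general collections, removing the false positives of such a cover is known to cost a second exponential. For frequent sets we avoid this cost in two settings. If the frequency threshold $\sigma$ has a relative tolerance $\gamma$, then $k=(2/\sigma)^{O((\xi+1)/(\epsilon\gamma))}$ suffices, whatever the size of the database. With no tolerance and $m$ transactions, $\log k=O(\epsilon^{-2}\xi^2\log m\log\log 4m)$ suffices, provided that $\xi\ge1$ bounds the excess at all thresholds from $\sigma$ to $(1+1/\xi)\sigma$. Both summaries can be computed in expected polynomial time from the database and the listed frequent (or tolerated) sets.

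The covering theorem extends to arbitrary subsets of the Boolean cube. For excess at least one and density at most one half, it yields a junta theorem conjectured by Keller and Lifshitz, up to a constant factor in the exponent.

**Keywords:** Foundations of data mining, frequent itemsets, DNF approximation, edge isoperimetry

## 1. INTRODUCTION

A frequent-set miner [2] lists every set of items that occurs in sufficiently many transactions, and the list is usually too long to read. Afrati, Gionis, and Mannila [1] proposed replacing it by $k$ sets, each standing for all its subsets. They proved that a greedy algorithm comes within a factor $1-1/e$ of the best coverage, and they observed that a few dozen sets often cover much of a real collection.

Their guarantee is relative to the optimum, so it does not say when the optimum is good. Their method also limits the false positives of each chosen set separately. Since the chosen sets may share their frequent subsets, this does not limit the proportion of false positives in the whole summary. In this paper we give conditions under which a small summary exists, with both kinds of error counted over the whole summary.

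Let $U$ be a set of $N$ items, and let the database consist of transactions $T_1,\dots,T_m\subseteq U$, where $m\ge2$. The *support* $F(X)$ is the number of transactions containing $X$, and $\mathcal D_t=\{X\subseteq U: F(X)\ge t\}$. We study $\mathcal D=\mathcal D_s$ for an integer $1\le s\le m$, and we write $\sigma=s/m$. As in [1], a collection $\mathcal P(Z_1)\cup\dots\cup\mathcal P(Z_k)$ is called *$k$-spanned*, and the $Z_j$ are its *spanners*. Here $\mathcal P(Z)$ is the power set of $Z$.

**Problem 1.** *Let $K_\epsilon(\mathcal D)$ be the least $k$ such that some $k$-spanned collection $\mathcal A$ has $|\mathcal A\triangle\mathcal D|\le\epsilon|\mathcal D|$. Bound $K_\epsilon(\mathcal D)$, and find a summary that meets the bound.*

Our bounds use two statistics, the number of frequent sets and their average size. With logarithms to base 2, define the *excess* of a nonempty downwards closed collection by

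$$\xi(\mathcal D)=\log|\mathcal D|-\frac{2}{|\mathcal D|}\sum_{X\in\mathcal D}|X|.$$

We set $\xi(\emptyset)=0$. A single power set has excess $0$. A collection spanned by $k$ large disjoint sets of equal size has excess close to $\log k$. One may therefore hope that about $2^\xi$ spanners always suffice.

For general collections this is false. The excess is the deficit in the edge-isoperimetric inequality of the cube. Keller and Lifshitz [11] showed that $2^{2^{O(\xi/\epsilon)}}$ subcubes suffice, and that the double exponential is necessary even for downwards closed collections. We show that the second exponential comes entirely from the false positives, and that the transactions can be used to remove them.

Our results are the following.

- All but an $\epsilon$ fraction of any collection is covered by $2^{O((\xi+1)/\epsilon)}$ subcubes, each at most $2^{O((\xi+1)/\epsilon)}$ times as large as the collection (Theorem 1). This implies a junta theorem with relative error (Theorem 2).

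- If sets of support at least $(1-\gamma)s$ are not counted as false positives, then $(2/\sigma)^{O((\xi+1)/(\epsilon\gamma))}$ spanners suffice (Theorem 3). Suppose also that lowering the threshold this much barely changes the collection. Then, for fixed $\sigma,\gamma,\epsilon$, a robust form of the excess determines the summary size up to a polynomial and a constant factor in the error (Corollary 1).

- With no tolerance, $\log K_\epsilon=O(\epsilon^{-2}\xi^2\log m\log\log4m)$ if $\xi\ge1$ bounds the excess on the thresholds from $s$ to $(1+1/\xi)s$ (Theorem 4). For every database, a bound in terms of the average excess holds at most thresholds (Corollary 2).

- If a constant fraction of all item sets is frequent, $m$ is polynomial in $N$, and $\epsilon$ is fixed, then $2^{\tilde O(\sq{}rt N)}$ spanners suffice, with no assumption on the excess (Corollary 3). The exponent is optimal up to logarithmic factors.

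Section 2 describes the two variants of the problem. Section 3 constructs the cover, and Section 4 removes its false positives. Section 5 gives examples that limit possible improvements. Related work is discussed in Section 6 and open questions in Section 7.

## 2. PROBLEM VARIANTS

In both variants a summary should cover almost all of $\mathcal D_s$. They differ in what counts as a false positive.

**Tolerant.** Only covered sets outside $\mathcal D_{(1-\gamma)s}$ count. This reflects the point, made in [1], that the precise threshold seldom has a meaning of its own.

**Exact.** Every covered set outside $\mathcal D_s$ counts. This is Problem 1.

Throughout, $0<\epsilon\le1/2$, and $O(\cdot)$ hides only absolute constants. Our algorithms receive the database together with a list of $\mathcal D_{(1-\gamma)s}$ or $\mathcal D_s$, respectively. If the claimed number of spanners exceeds $|\mathcal D_s|$, they simply output $\mathcal D_s$.

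We begin with the easy direction: few spanners force small excess.

**Lemma 1.** *A $k$-spanned collection $\mathcal A$ has $\xi(\mathcal A)\le\log k$.*

PROOF. Let $X$ be uniform on $\mathcal A$, and let $Z_J$ be the first spanner containing $X$. The class of sets with $J=j$ is closed upwards inside $\mathcal P(Z_j)$. Each item of $Z_j$ therefore lies in at least half of its members. Writing $\mathrm H$ for entropy, we get $2\,\mathbb E|X|\ge\mathbb E|Z_J|\ge \mathrm H(X\mid J)\ge\log|\mathcal A|-\log k$. □

Let $\xi_\epsilon(\mathcal D)$ be the least excess of a downwards closed $\mathcal D'$ with $|\mathcal D'\triangle\mathcal D|\le\epsilon|\mathcal D|$. By Lemma 1, $\xi_\epsilon(\mathcal D)\le\log K_\epsilon(\mathcal D)$.

## 3. COVERING A COLLECTION OF SMALL EXCESS

This section uses neither the database nor downward closure. We identify sets with their indicator vectors and consider any nonempty $\mathcal C\subseteq\{0,1\}^U$.

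A *cube* is a pattern $W\in\{0,1,*\}^U$, identified with the set of vectors that match it. Its dimension $\dim W$ is its number of stars, and $d(W,W')$ is the number of positions in which two patterns differ.

The *local cube* $e(X)$ of $X\in\mathcal C$ has $e_i=*$ if flipping $X_i$ gives another member of $\mathcal C$, and $e_i=X_i$ otherwise. For $X$ uniform on $\mathcal C$, put

$$\xi=\xi(\mathcal C)=\log|\mathcal C|-\mathbb E\dim e(X).$$

A downwards closed collection contains $\sum_X|X|$ edges of the cube, so this agrees with the earlier definition.

### 3.1 Excess as entropy

Write $X_V$ for the restriction of $X$ to $V$, and $X_{-i}$ for $X_{U\setminus\{i\}}$. The symbol $e_i$ is a function of $X_{-i}$. Given $X_{-i}$, the bit $X_i$ is uniform if $e_i=*$ and equals $e_i$ otherwise. Hence

$$\xi=\mathrm H(X)-\sum_i \mathrm H(X_i\mid X_{-i}).\tag{1}$$

Let $q_i^V$ be the conditional distribution of $e_i$ given $X_{V\setminus\{i\}}$. For a distribution $q$ on $\{0,1,*\}$ define

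$$\phi(q)=\mathrm h\big(q(1)+q(*)/2\big)-q(*),$$

where $\mathrm h$ is the binary entropy. Then

$$\mathbb E\,\phi(q_i^V)=\mathrm H(X_i\mid X_{V\setminus\{i\}})-\mathrm H(X_i\mid X_{-i}).\tag{2}$$

We will use the inequality

$$1-\max q\le2\phi(q).\tag{3}$$

To check it, note that $\phi$ is concave. The region in which a given symbol is most likely is the convex hull of a vertex of the simplex, two edge midpoints, and the center, and $1-\max q$ is affine there. At the vertex both sides of (3) vanish. At the midpoints $\phi\ge \mathrm h(1/4)-1/2>1/4$. At the center $\phi=2/3$.

Now fix any order of the items. By (1), (2), and the chain rule,

$$\sum_i\mathbb E\,\phi\big(q_i^{\{j:j<i\}}\big)=\xi.\tag{4}$$

In particular $\xi\ge0$. Let $r_i=\Pr[e_i=*\mid X_{<i}]$, and let $\pi_i$ be the conditional probability, given $X_{<i}$, of the value that $X_i$ takes. Both values have conditional probability at least $r_i/2$, so

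$$\pi_i\le1-r_i/2.\tag{5}$$

**Lemma 2.** *We have $\sum_i\mathbb E\,r_i(1-r_i)\le2\xi$ and $\mathbb E(\dim e(X)-\log|\mathcal C|)_+\le3\xi$.*

PROOF. Every $q$ satisfies $q(*)(1-q(*))\le1-\max q$. The first claim therefore follows from (3) and (4). Since $\prod_i\pi_i=1/|\mathcal C|$, inequality (5) gives

$$\dim e(X)-\log|\mathcal C|\le\sum_{i:e_i=*}\log(2\pi_i)\le\frac1{\ln2}\sum_{i:e_i=*}(1-r_i).$$

The last expression is nonnegative and has mean at most $2\xi/\ln2\le3\xi$. □

The next lemma says that each half of a random partition predicts the whole local cube, although the two halves share little information. We write $\mathrm I$ for mutual information.

**Lemma 3.** *For a partition $U=V_1\cup V_2$, let $\Phi_a=\sum_{i\in U}\mathbb E\,\phi(q_i^{V_a})$ and $\Phi=\Phi_1+\Phi_2$. Every partition satisfies $\mathrm I(X_{V_1};X_{V_2})\le\xi$. For a uniformly random partition, $\Phi$ has mean at most $4\xi$.*

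PROOF. The mutual information equals $\mathrm H(X)-\mathrm H(X_{V_1}\mid X_{V_2})-\mathrm H(X_{V_2}\mid X_{V_1})$. By the chain rule, the two conditional entropies add up to at least $\sum_i\mathrm H(X_i\mid X_{-i})$. Now apply (1).

Let $\psi(t)$ be the mean of $\sum_i\mathbb E\,\phi(q_i^V)$ when $V$ contains each item independently with probability $t$. By (2), $\psi$ is nonnegative and nonincreasing. Order the items by independent uniform labels in $[0,1]$ and average (4). This gives $\int_0^1\psi=\xi$, so $\psi(1/2)\le2\xi$. The mean of $\Phi$ is $2\psi(1/2)$. □

### 3.2 Constructing the cover

We now build a cube that contains $X$, is close to $e(X)$, and reveals little about $X$.

**Lemma 4.** *There is a random cube $W$, jointly distributed with $X$, such that always $X\in W$, and*

$$\mathrm I(X;W)\le41\xi,\qquad\mathbb E\,d(W,e(X))\le16\xi.$$

*It can be sampled in expected time polynomial in $|\mathcal C|$ and $N$. If $\mathcal C$ is downwards closed, then $W$ is a power set.*

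PROOF. First fix a partition. Let $G_a(X)$ be the pattern whose $i$-th symbol is a most likely symbol of $q_i^{V_a}$, with ties broken by a fixed rule. It is a function of $X_{V_a}$. By (3),

$$\mathbb E\,d(G_a(X),e(X))\le2\Phi_a.$$

Draw $X'$ uniformly among the members of $\mathcal C$ that agree with $X$ on $V_1$, and put $Q=G_2(X')$. Then $X'$ is uniform on $\mathcal C$, and $G_1(X')=G_1(X)$. The triangle inequality, applied first through $e(X')$ and then through $G_1(X)$ and $e(X)$, gives

$$\mathbb E\,d(Q,G_1(X))\le2\Phi,\quad \mathbb E\,d(Q,e(X))\le4\Phi,\quad \mathbb E\,d(Q,G_2(X))\le4\Phi.\tag{6}$$

Since $X\to X_{V_1}\to X'_{V_2}\to Q$ is a Markov chain, Lemma 3 gives $\mathrm I(X;Q)\le\xi$.

The cube $Q$ need not contain $X$. Let

$$L_a=\{i\in V_a: Q_i\ne*,\ Q_i\ne X_i\},$$

and obtain $W$ from $Q$ by placing stars on $L_1\cup L_2$. Then $X\in W$. The changed positions already disagreed with $e(X)$, so $d(W,e(X))\le d(Q,e(X))$.

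It remains to show that $L_1$ and $L_2$ are cheap to describe. Let $\{a,b\}=\{1,2\}$. Since $L_a$ is a function of $Q$ and $X_{V_a}$,

$$\mathrm H(L_a\mid Q)\le \mathrm I(X_{V_a};X_{V_b}\mid Q)+\mathrm H(L_a\mid Q,X_{V_b}).$$

The first term is at most

$$\mathrm I(X_{V_a},Q;X_{V_b})\le\mathrm I(X_{V_a};X_{V_b})+\mathrm I(Q;X)\le2\xi.$$

For the second term, note that $X_{V_b}$ determines $G_b=G_b(X)$. Given $Q$ and $X_{V_b}$, the set $L_a$ is determined by two groups of bits $X_i$ with $i\in V_a$.

- The first group has $G_{b,i}\ne*$. Here $q=q_i^{V_b}$ satisfies $q(*)\le1-\max q\le2\phi(q)$. Given the value of $X_{V_b}$, the bit has entropy $\phi(q)+q(*)\le3\phi(q)$. These bits contribute at most $3\Phi_b$.
- The second group has $G_{b,i}=*$ and $Q_i\ne*$. There are at most $d(Q,G_b)$ such bits.

Summing over $a$ and using (6), we obtain

$$\mathrm I(X;W)\le \mathrm I(X;Q)+\mathrm H(L_1\mid Q)+\mathrm H(L_2\mid Q)\le5\xi+9\Phi.$$

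Finally, choose the partition at random, independently of $X$. Then $\mathrm I(X;W)\le\mathrm I(X;W\mid V_1)$, and Lemma 3 gives both bounds. All the conditional distributions can be computed by counting in $\mathcal C$. If $\mathcal C$ is downwards closed, the symbol $1$ never occurs in $e(X)$, so it never occurs in $Q$ or $W$. □

To turn $W$ into a cover we use the sampling argument of rate–distortion theory. Let $p$ denote the joint and marginal distributions of $X$ and $W$, and set

$$\iota=\log\frac{p(X,W)}{p(X)p(W)},\qquad \Lambda=\iota_++d(W,e(X))+(\dim e(X)-\log|\mathcal C|)_+.$$

The negative part of $\iota$ has mean at most $1$, because $\log y\le y$. Lemmas 2 and 4 therefore give $\mathbb E\Lambda\le60\xi+1$.

Say that a cube $W$ is *$b$-good* for $X$ if

$$X\in W,\qquad d(W,e(X))\le b,\qquad\dim W\le\log|\mathcal C|+b.$$

**Lemma 5.** *Let $b\ge1$ be an integer, and draw $4^b$ independent copies of $W$. The expected fraction of members of $\mathcal C$ for which no copy is $b$-good is at most*

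$$\nu(b):=\Pr[\Lambda>b]+\exp(-2^b)\le60(\xi+1)/b.$$

PROOF. Fix $x\in\mathcal C$, and let $g=\Pr[\Lambda\le b\mid X=x]$. Every cube $w$ with $p(x,w)>0$ and $\Lambda(x,w)\le b$ is $b$-good for $x$, and it satisfies $p(w)\ge2^{-b}p(w\mid x)$. So one copy is $b$-good for $x$ with probability at least $2^{-b}g$. All copies fail with probability at most $\exp(-2^bg)$, which by convexity is at most $1-g+\exp(-2^b)$. Average over $x$. The bound on $\nu(b)$ follows from Markov's inequality and $\exp(-2^b)\le1/b$. □

**Theorem 1.** *Let $\mathcal C\subseteq\{0,1\}^U$ be nonempty with excess $\xi$, and let $b=\lceil120(\xi+1)/\epsilon\rceil$. There is a family of at most $4^b$ cubes, each of size at most $2^b|\mathcal C|$, that contains a $b$-good cube for all but $\epsilon|\mathcal C|$ members of $\mathcal C$. It can be found in expected time polynomial in $|\mathcal C|$ and $N$. If $\mathcal C$ is downwards closed, the cubes are power sets.*

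PROOF. If $4^b\ge|\mathcal C|$, take the local cubes of dimension at most $\log|\mathcal C|+b$ and apply Lemma 2. Otherwise sample as in Lemma 5 and discard the cubes that are too large. Since $\nu(b)\le\epsilon/2$, this succeeds with probability at least $1/2$. Success can be checked in polynomial time. □

### 3.3 Dependence on few items

We record a consequence that is not needed later. Friedgut's junta theorem [8], in the form given in [16, Chapter 9], can be stated as follows.

**Fact 1.** *Suppose that a subset of a cube has $\partial$ boundary edges in that cube, and let $z\ge1$. Then it differs in at most $\partial/z$ points from a subset whose membership depends on $2^{O(z)}$ coordinates.*

For a collection of density $\mu$ and error $\epsilon|\mathcal C|$, Fact 1 gives $2^{O((\xi+\log(1/\mu))/\epsilon)}$ coordinates. Keller and Lifshitz conjectured the bound $O(\log(1/\mu)\,2^{\xi/\epsilon})$ [11, Conjecture 6.1]. For $\xi\ge1$ and $\mu\le1/2$, the next theorem gives this bound up to the constant in the exponent.

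**Theorem 2.** *Let $\mathcal C\subseteq\{0,1\}^U$ have density $\mu=|\mathcal C|/2^N>0$ and excess $\xi$. There is a collection $\mathcal C'$ with $|\mathcal C'\triangle\mathcal C|\le\epsilon|\mathcal C|$ whose membership depends on at most $(1+\log(1/\mu))\,2^{O((\xi+1)/\epsilon)}$ items.*

PROOF. Let $b^*$ be the least power of two that is at least $180(\xi+1)/\epsilon$. For each $b=1,2,4,\dots,b^*$, Lemma 5 gives at most $4^b$ cubes, of dimension at most $\log|\mathcal C|+b$, that miss at most a fraction $\nu(b)$ of $\mathcal C$. List all these cubes as $W_1,\dots,W_k$ in order of increasing $b$, and let $b_j$ be the level of $W_j$. Then $k\le2\cdot4^{b^*}$.

Let $\mathcal C_j$ consist of the members of $\mathcal C$ whose first containing cube is $W_j$. These pieces miss at most $\epsilon|\mathcal C|/3$ members. A member assigned to level $2b$ was missed at level $b$. Summing over the levels gives

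$$\frac1{|\mathcal C|}\sum_j|\mathcal C_j|\,b_j\le1+\sum_b2b\,\nu(b)\le4\,\mathbb E\Lambda+O(1)=O(\xi+1).\tag{7}$$

For $X\in\mathcal C_j$, let $o(X)$ be the number of neighbors of $X$ in $\mathcal C\setminus W_j$, and put

$$Y=\tfrac12\sum_{i:W_{j,i}\ne*}r_i-b_j\ln8.$$

Set $o(X)=Y=0$ on uncovered members. We claim that $\mathbb E\,o(X)=O(\xi+1)$.

For a fixed cube $W$, taking conditional expectations one item at a time shows that $\mathbf 1[X\in W]\prod_{i:W_i\ne*}\pi_i^{-1}$ has mean at most $1$. By (5), $\pi_i^{-1}\ge\exp(r_i/2)$. Hence $\mathbb E\exp(Y)\le1+\sum_j8^{-b_j}\le2$, and so $\mathbb EY\le\ln2$. Moreover, for $X\in\mathcal C_j$,

$$o(X)\le\sum_{i:W_{j,i}\ne*}r_i+\sum_{i:e_i=*}(1-r_i).$$

The claim now follows from (7) and Lemma 2.

Let $\partial_j$ be the number of boundary edges of $\mathcal C_j$ inside $W_j$. These edges are of two kinds.

- Some leave $\mathcal C$. At a point $X\in\mathcal C_j$ their number is $\dim W_j-\dim e(X)+o(X)$. This is at most $b_j+(\log|\mathcal C|-\dim e(X))_++o(X)$, and the middle term has mean at most $4\xi$ by Lemma 2.
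- The others join $X\in\mathcal C_j$ to some $X'\in\mathcal C_{j'}$ with $j'<j$. Since $X\notin W_{j'}$, such an edge is counted by $o(X')$.

Thus $\sum_j\partial_j=O(\xi+1)|\mathcal C|$.

Discard the pieces with fewer than $\epsilon|\mathcal C|/(3k)$ members. The cube of each remaining piece fixes at most $\log(1/\mu)+\log(3k/\epsilon)$ items. Apply Fact 1 to each remaining piece inside its cube, choosing $z=O((\xi+1)/\epsilon)$ so that the errors total at most $\epsilon|\mathcal C|/3$. The union of these approximations is the required $\mathcal C'$. It depends on at most $k\,(\log(1/\mu)+\log(3k/\epsilon)+2^{O(z)})$ items. □

## 4. REMOVING THE FALSE POSITIVES

We return to $\mathcal D=\mathcal D_s$ and identify each power set of the cover with its largest member $W\subseteq U$. The local cube of $X\in\mathcal D_t$ is the power set of

$$\mathrm{ext}_t(X)=\{i\in U:X\cup\{i\}\in\mathcal D_t\}.$$

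We say that a family $\mathcal W$ of sets has *overhead* $\omega$ if $\sum_{W\in\mathcal W}2^{|W|}\le2^\omega|\mathcal D|$. The family of Theorem 1 has overhead $3b$. Our spanners will be intersections of members of $\mathcal W$ with transactions.

### 4.1 Selecting spanners

Both variants use the same selection procedure. Fix $u\le s$ and $\mathcal B\subseteq\mathcal D$. Suppose that we have a finite set of labels $\lambda$, each with a set $S_\lambda\subseteq U$ and a weight $p_\lambda>0$. Some labels are declared *admissible*. Write $f_\lambda=|\mathcal P(S_\lambda)\setminus\mathcal D_u|$ and $\Gamma=\sum_\lambda p_\lambda$.

**Lemma 6.** *Assume that $\sum_\lambda p_\lambda f_\lambda\le\epsilon^2|\mathcal D|/8$. Assume also that every $X\in\mathcal B$ has a random label $\lambda(X)$ such that*

*(i) $X\subseteq S_{\lambda(X)}$ always,*

*(ii) $\Pr[\lambda(X)=\lambda]\le p_\lambda$ for every $\lambda$, and*

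*(iii) $\lambda(X)$ is admissible with probability at least $1/2$.*

*Then there are at most $8\Gamma/\epsilon$ admissible labels whose sets cover all but $\epsilon|\mathcal D|$ members of $\mathcal B$ and at most $\epsilon|\mathcal D|$ sets outside $\mathcal D_u$. They can be found with at most $4|\mathcal D|$ label draws in expectation.*

PROOF. Let $\mathcal B'$ be the part of $\mathcal B$ not yet covered, and let $n_\lambda=|\mathcal P(S_\lambda)\cap\mathcal B'|$. While $|\mathcal B'|>\epsilon|\mathcal D|$, draw $X$ uniformly from $\mathcal B'$ and draw $\lambda=\lambda(X)$. Accept $\lambda$ if it is admissible and

$$f_\lambda\le\epsilon n_\lambda,\qquad n_\lambda\ge\epsilon|\mathcal D|/(8\Gamma).$$

By (i) and (ii), a given label is drawn with probability at most $p_\lambda n_\lambda/|\mathcal B'|$. The first inequality thus fails with probability at most $\sum_\lambda p_\lambda f_\lambda/(\epsilon|\mathcal B'|)\le1/8$. The second fails with probability at most $\epsilon|\mathcal D|/(8|\mathcal B'|)\le1/8$. By (iii), each draw is accepted with probability at least $1/4$.

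The values $n_\lambda$ at the moments of acceptance are positive integers with sum at most $|\mathcal D|$. This gives the bounds on the number of labels, on the false positives, and on the number of draws. □

In our applications the labels are easy to draw and $\Gamma$ has a closed form. Also $f_\lambda=2^{|S_\lambda|}-|\mathcal P(S_\lambda)\cap\mathcal D_u|$. The procedure therefore takes expected polynomial time.

### 4.2 Tolerant threshold

When the sets to be covered have visibly larger support than the sets to be avoided, dependent random choice [7] supplies the labels.

**Lemma 7.** *Let $\mathcal W$ have overhead $\omega$, and let $0<u\le s\le w$. Suppose that every $X\in\mathcal B$ has $F(X)\ge w$ and is a subset of some $W(X)\in\mathcal W$. Let $r$ be a positive integer with $(u/w)^r\le\epsilon^22^{-\omega}/8$. Then at most $8|\mathcal W|(m/w)^r/\epsilon$ spanners cover all but $\epsilon|\mathcal D|$ members of $\mathcal B$ and at most $\epsilon|\mathcal D|$ sets outside $\mathcal D_u$.*

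PROOF. A label is a tuple $(W,t_1,\dots,t_r)$. Its set is $W\cap T_{t_1}\cap\dots\cap T_{t_r}$ and its weight is $w^{-r}$. All labels are admissible.

Given $X$, take $W=W(X)$ and draw $r$ transactions containing $X$, uniformly and independently. Each outcome has probability $F(X)^{-r}\le w^{-r}$. We have $\Gamma=|\mathcal W|(m/w)^r$ and

$$\sum_\lambda p_\lambda f_\lambda=\sum_{W\in\mathcal W}\ \sum_{Y\subseteq W,\ F(Y)<u}\Big(\frac{F(Y)}w\Big)^r\le2^\omega|\mathcal D|(u/w)^r.$$

Lemma 6 applies. □

**Theorem 3.** *Let $\mathcal D=\mathcal D_s$, $\xi=\xi(\mathcal D)$, and $0<\gamma<1$. From the database and a list of $\mathcal D_{(1-\gamma)s}$, one can find in expected polynomial time a collection $\mathcal A$ spanned by at most*

$$(2/\sigma)^{O((\xi+1)/(\epsilon\gamma))}$$

*sets, such that $|\mathcal D\setminus\mathcal A|\le\epsilon|\mathcal D|$ and $|\mathcal A\setminus\mathcal D_{(1-\gamma)s}|\le\epsilon|\mathcal D|$.*

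*Such a collection also exists with $\xi_\epsilon(\mathcal D)$ in place of $\xi$, if we allow $|\mathcal D\setminus\mathcal A|\le2\epsilon|\mathcal D|$.*

PROOF. Let $\mathcal D'$ be $\mathcal D$ for the first statement, and a collection attaining $\xi_\epsilon(\mathcal D)$ for the second. In both cases $|\mathcal D'|\le2|\mathcal D|$. Apply Theorem 1 to $\mathcal D'$ with error $\epsilon/4$. We obtain at most $4^b$ sets, with overhead $3b+1$, that miss at most $\epsilon|\mathcal D|/2$ members of $\mathcal D'$.

Let $\mathcal B$ be the covered part of $\mathcal D$. Apply Lemma 7 with error $\epsilon/2$, $u=(1-\gamma)s$, $w=s$, and

$$r=\lceil(3b+1+\log(32/\epsilon^2))/\gamma\rceil=O(b/\gamma).$$

This gives at most $16\cdot4^b\sigma^{-r}/\epsilon$ spanners. □

Together with Lemma 1, this characterizes the summary size at stable thresholds.

**Corollary 1.** *If $\epsilon\le1/8$ and $|\mathcal D_{(1-\gamma)s}|\le(1+\epsilon)|\mathcal D_s|$, then*

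$$\xi_{4\epsilon}(\mathcal D_s)\ \le\ \log K_{4\epsilon}(\mathcal D_s)\ \le\ O\Big(\frac{\log(2/\sigma)}{\epsilon\gamma}\Big)\big(\xi_\epsilon(\mathcal D_s)+1\big).$$

### 4.3 Exact threshold

Without tolerance, the supports of a frequent and an infrequent set may differ by one. Separating them can require very many transactions. We therefore count the items that are lost in the intersection. The next lemma controls this number.

**Lemma 8.** *For every $t\ge s$,*

$$\sum_{X\in\mathcal D_t}|\mathrm{ext}_s(X)\setminus\mathrm{ext}_t(X)|\le(3\xi(\mathcal D_s)+1)|\mathcal D_s|+\xi(\mathcal D_t)|\mathcal D_t|.$$

PROOF. We may assume that $\mathcal D_t$ is nonempty. By Lemma 2,

$$\sum_{X\in\mathcal D_t}|\mathrm{ext}_s(X)|\le|\mathcal D_t|\log|\mathcal D_s|+3\xi(\mathcal D_s)|\mathcal D_s|.$$

By the definition of the excess,

$$\sum_{X\in\mathcal D_t}|\mathrm{ext}_t(X)|=|\mathcal D_t|\big(\log|\mathcal D_t|-\xi(\mathcal D_t)\big).$$

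Subtract, using $\mathrm{ext}_t(X)\subseteq\mathrm{ext}_s(X)$ and $|\mathcal D_t|\log(|\mathcal D_s|/|\mathcal D_t|)\le|\mathcal D_s|$. □

We also use the DNF compression theorem of Lovett, Wu, and Zhang [15]. In our language it says the following.

**Fact 2.** *Let $\mathcal S$ be a family of subsets of $W$, each omitting at most $L\ge1$ items of $W$, and let $0<\delta<1$. Then at most $(2+L^{-1}\log(1/\delta))^{O(L)}$ members of $\mathcal S$ span all but $\delta2^{|W|}$ of the sets spanned by $\mathcal S$.*

For $\xi\ge1$, call the threshold $s$ *$\xi$-regular* if

$$\frac1{t-s+1}\sum_{t'=s}^{t}\xi(\mathcal D_{t'})\frac{|\mathcal D_{t'}|}{|\mathcal D_s|}\le\xi\qquad\text{for all integers }s\le t\le(1+1/\xi)s.$$

This holds in particular if $\xi(\mathcal D_t)\le\xi$ throughout that range. The case $t=s$ says that $\xi(\mathcal D_s)\le\xi$.

**Theorem 4.** *Let $s$ be $\xi$-regular, let $\mathcal D=\mathcal D_s$, and put $c=N-\log|\mathcal D|$. Then*

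$$\log K_\epsilon(\mathcal D)=O\left(\frac{\xi\log m}{\epsilon}\Big(\min\Big\{\frac\xi\epsilon,\,c\Big\}+\log\frac{\log m}\epsilon\Big)\right).$$

*A summary meeting this bound can be found in expected polynomial time from the database and a list of $\mathcal D$.*

PROOF. We construct a summary with error at most $8\epsilon|\mathcal D|$. Rescaling $\epsilon$ then proves the theorem.

*The cover.* There are two available choices. Theorem 1 gives a family with overhead $3b$, where $b=O(\xi/\epsilon)$. The family $\{U\}$ has overhead $c$, and $|U\setminus\mathrm{ext}_s(X)|$ has mean $c+\xi(\mathcal D)$.

Let $\mathcal W$ be the family with the smaller overhead $\omega=\min\{3b,c\}$. In either case $|\mathcal W|\le2^\omega$. After we give up at most $\epsilon|\mathcal D|$ sets, every remaining $X\in\mathcal D$ has a set $W(X)\in\mathcal W$ with

$$X\subseteq W(X),\qquad|W(X)\setminus\mathrm{ext}_s(X)|\le(\omega+\xi)/\epsilon.\tag{8}$$

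Put

$$J=\lfloor\log m\rfloor+1,\qquad\kappa=\lceil\omega+\log(8J/\epsilon^2)\rceil,\qquad L=\lceil44\,\kappa\,\xi\,\epsilon^{-1}\log m\rceil.$$

It suffices to use $2^{O(L)}$ spanners. Call a remaining set $X$ *far* if $F(X)>(1+1/\xi)s$, and *near* otherwise.

*Far sets.* Apply Lemma 7 with $u=s$, $w=(1+1/\xi)s$, and $r=\lceil\xi\kappa\rceil$. Its hypothesis holds because $(1+1/\xi)^\xi\ge2$. We get at most $8\cdot2^\omega m^r/\epsilon=2^{O(L)}$ spanners. They miss at most $\epsilon|\mathcal D|$ far sets and have at most $\epsilon|\mathcal D|$ false positives.

*The cost of extending a near set.* Define

$$\Delta(X)=F(X)-s+1,\qquad g(X)=\sum_{i\in\mathrm{ext}_s(X)}\big(F(X)-F(X\cup\{i\})\big).$$

An item $i\in\mathrm{ext}_s(X)$ lies outside $\mathrm{ext}_t(X)$ for exactly $F(X)-F(X\cup\{i\})$ of the integers $t\in[s,F(X)]$. Each of these integers satisfies $t-s+1\le\Delta(X)$. With $t^*=\min\{m,\lfloor(1+1/\xi)s\rfloor\}$, Lemma 8 therefore gives

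$$\sum_{X\text{ near}}\frac{g(X)}{\Delta(X)}\le\sum_{t=s}^{t^*}\frac{(3\xi+1)|\mathcal D|+\xi(\mathcal D_t)|\mathcal D_t|}{t-s+1}.$$

The weights $1/(t-s+1)$ are decreasing. By regularity and summation by parts, the right side is at most

$$(4\xi+1)(1+\ln m)|\mathcal D|\le10\,\xi\,|\mathcal D|\log m.$$

Let $\mathcal B$ consist of the near sets with

$$g(X)/\Delta(X)\le10\,\xi\,\epsilon^{-1}\log m.\tag{9}$$

By Markov's inequality, $\mathcal B$ omits at most $\epsilon|\mathcal D|$ near sets.

*Labels for near sets.* For $0\le j<J$, let $\theta_j=(1+2^{-j})^\kappa-1$. A label is a triple $\lambda=(W,j,R)$ with $W\in\mathcal W$ and $R\subseteq\{1,\dots,m\}$. Put

$$S_\lambda=W\cap\bigcap_{t\in R}T_t,\qquad p_\lambda=2^{-\kappa}\,\theta_j^{|R|}\,(1+\theta_j)^{-(s-1)}.$$

The label is admissible if $|W\setminus S_\lambda|\le L$.

We check the hypotheses of Lemma 6 with $u=s$. For an infrequent $Y\subseteq W$ and a fixed $j$, the binomial theorem gives

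$$\sum_{R:\,Y\subseteq S_\lambda}p_\lambda=2^{-\kappa}(1+\theta_j)^{F(Y)-s+1}\le2^{-\kappa}.$$

Hence $\sum_\lambda p_\lambda f_\lambda\le J2^{\omega-\kappa}|\mathcal D|\le\epsilon^2|\mathcal D|/8$.

Given $X\in\mathcal B$, take $W=W(X)$ and $j=\lfloor\log\Delta(X)\rfloor$. Put each transaction containing $X$ into $R$ independently with probability $\theta_j/(1+\theta_j)$. Condition (i) is immediate. Each possible $R$ has probability $\theta_j^{|R|}(1+\theta_j)^{-F(X)}$. Since

$$(1+\theta_j)^{\Delta(X)}\ge(1+2^{-j})^{\kappa2^j}\ge2^\kappa,$$

this probability is at most $p_\lambda$, which is condition (ii).

For condition (iii), note that

$$\frac{\theta_j}{1+\theta_j}\le\kappa2^{-j}\le\frac{2\kappa}{\Delta(X)}.$$

An item $i\in W$ is lost only if $R$ includes one of the $F(X)-F(X\cup\{i\})$ transactions that contain $X$ and omit $i$. By (8) and (9),

$$\mathbb E|W\setminus S_\lambda|\le\frac{\omega+\xi}\epsilon+\frac{2\kappa\,g(X)}{\Delta(X)}\le22\,\kappa\,\xi\,\epsilon^{-1}\log m\le\frac L2.$$

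Markov's inequality gives (iii).

Lemma 6 now yields at most $|\mathcal D|$ admissible spanners. They miss at most $\epsilon|\mathcal D|$ members of $\mathcal B$ and have at most $\epsilon|\mathcal D|$ false positives.

*Compression.* Group these spanners by the set $W$ in their label, and apply Fact 2 to each group with $\delta=\epsilon2^{-\omega}$. Since $L\ge\log(1/\delta)$, a total of $k=2^{O(L)}$ spanners is kept. The loss in coverage is at most $\delta\sum_W2^{|W|}\le\epsilon|\mathcal D|$.

The algorithm need not find this subfamily. It runs the greedy coverage algorithm on the accepted spanners for at most $\lceil k\ln(1/\epsilon)\rceil$ steps. Each step closes at least a fraction $1/k$ of the gap to the coverage of the best $k$ spanners. At most $\epsilon|\mathcal D|$ further sets are therefore lost. Discarding spanners creates no false positives.

In all, the spanners for far and near sets miss at most $6\epsilon|\mathcal D|$ frequent sets and cover at most $2\epsilon|\mathcal D|$ infrequent ones. □

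The next two consequences hold for every database.

**Corollary 2.** *Let $s_0\le m/2$ be a positive integer, and let $\bar\xi$ be the average of $\xi(\mathcal D_t)$ over the integers $s_0\le t<4s_0$. For $0<\delta<1$, the conclusion of Theorem 4 holds with $\xi=1+3\bar\xi/\delta$ for all but a fraction $\delta$ of the integer thresholds $s_0\le s<2s_0$.*

PROOF. A threshold that is not $\xi$-regular is the left end of an interval in $[s_0,4s_0)$ on which the average excess exceeds $\xi$. Scanning from left to right, choose disjoint such intervals that contain all the irregular thresholds in $[s_0,2s_0)$. Their total length is at most $3s_0\bar\xi/\xi\le\delta s_0$. □

**Corollary 3.** *For every threshold $s$, with $c=N-\log|\mathcal D_s|$,*

$$\log K_\epsilon(\mathcal D_s)=O\left(\frac{\sqrt{N(c+1)}\,\log m}\epsilon\Big(c+\log\frac{\log m}\epsilon\Big)\right).$$

PROOF. Let $t\ge s$ with $\mathcal D_t$ nonempty, and write $|\mathcal D_t|=2^{-x}|\mathcal D_s|$. Let $a_i$ be the fraction of members of $\mathcal D_t$ that contain $i$. Subadditivity of entropy and the bound $1-\mathrm h(a)\ge(1-2a)^2/2$ give $\sum_i(1-2a_i)^2\le2(c+x)$. By the Cauchy–Schwarz inequality,

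$$\xi(\mathcal D_t)\le\sum_i(1-2a_i)\le\sqrt{2N(c+x)}.$$

Since $(c+x)4^{-x}\le c+1$, the threshold $s$ is $\sqrt{2N(c+1)}$-regular. Apply Theorem 4. □

## 5. EXAMPLES

We report no experiments. The following examples show which features of the bounds are necessary.

**Example 1.** *Let $\mathcal D$ be spanned by $k$ disjoint sets of size $n$, with $k$ fixed and $n\to\infty$. Then $\xi\to\log k$. A power set of dimension $n+O(1)$ covers at most a fraction $(1+o(1))/k$ of $\mathcal D$. So the number of cubes in Theorem 1 must be exponential in $\xi$.*

**Example 2.** *Split the items into $2^w$ blocks of size $w$, and let $\mathcal D$ consist of the sets that contain no whole block. Then $\xi=\Theta(w)$, but $K_{0.1}(\mathcal D)\ge2^{\Omega(2^w)}$; see [17] and [11, Proposition 5.4]. This collection is $\mathcal D_1$ for the database formed by its maximal sets. So the dependence on $\sigma$ in Theorem 3 and on $m$ in Theorem 4 cannot be dropped. Since $\mathcal D$ has constant density, the same is true of Corollary 3.*

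**Example 3.** *Let $N$ be odd, take the $N$ transactions $U\setminus\{i\}$, and let $s=(N+1)/2$. The frequent sets are those of size below $N/2$, so $c=1$. O'Donnell and Wimmer [17] proved that approximating this collection with small constant error requires $2^{\Omega(\sqrt N)}$ subcubes. Corollary 3 matches this up to logarithmic factors in the exponent. Without false positives, each spanner covers at most $2^{(N-1)/2}$ sets, and $2^{\Omega(N)}$ spanners are needed.*

## 6. RELATED WORK

The summaries studied here were introduced in [1]. Other approaches choose representative patterns with nearly equal supports [19], or patterns that compress the database [18]. They optimize different objectives.

The closest mathematical results are those of Keller and Lifshitz [11] and of Keevash and Long [12], which address a question of Kahn and Kalai [10]. Both approximate a collection of excess $\xi$ by doubly exponentially many subcubes. Theorem 1 reaches a single exponential by allowing larger cubes, and Theorems 3 and 4 recover accuracy by using the database. Recent work on Friedgut's DNF conjecture [6, 14] concerns general monotone functions, for which Example 2 rules out such bounds.

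A spanned collection is a monotone DNF in the complemented variables. O'Donnell and Wimmer [17] approximated the majority function by a random DNF of size $2^{O(\sqrt N)}$. Up to logarithmic factors in the exponent, Corollary 3 extends this to every frequent-set collection of constant density with polynomially many transactions. For arbitrary monotone functions, Blais, Håstad, Servedio, and Tan [4] obtained size $2^{N-\Omega_\epsilon(\sqrt N)}$.

Several of our tools come from elsewhere. Expression (1) is Han's dual total correlation [9]. Austin [3] used it to write a distribution as a mixture of distributions that are close to products in transportation distance. Conditioning on part of the coordinates, and bounding the information across a partition, are ideas from that line of work. Lemma 4 adds exact containment in a cube, with bounds independent of $N$. Lemma 7 is a form of dependent random choice [7]. Boley et al. [5] intersect random transactions to sample sets in proportion to a power of their support. The weights in Theorem 4 are those of the random-cluster expansion [13].

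## 7. CONCLUDING REMARKS

We have bounded the size of an accurate summary in terms of the number of frequent sets and their average size. With a tolerant threshold the bound does not depend on the numbers of items and transactions. At stable thresholds it has a converse.

Our results for the exact variant fall short in two respects. Theorem 4 uses the excess at neighboring thresholds, and we do not know whether $\xi(\mathcal D_s)$ alone suffices. Its exponent is also quadratic in $\xi$ when the collection is sparse. It would be interesting to decide whether $\log K_\epsilon(\mathcal D_s)\le(\xi(\mathcal D_s)+1)\cdot\mathrm{poly}(\log m,1/\epsilon)$ always holds.

Our algorithms read the listed collection, so they do not address the question in [1] of working from the database alone. Our constants are also far too large for practical use. Whether the excess predicts the size of good summaries on real data remains to be tested.
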